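# Sharp trajectory growth rates for random sparse deep ReLU networks without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a curve lengthens, in expectation, as it passes through a random sparse ReLU network whose i.i.d. weights need be neither symmetric nor centred. For width $k$ and density $\alpha$, we prove upper and lower bounds, valid at every depth, whose bases agree up to a factor $1+O((\alpha k)^{-1/2})$. For centred weights of variance $\sigma^2$ the base is $\sigma\sqrt{\alpha k/2}$, which proves the universality suggested by Price and Tanner. In general the base is given by a scalar fixed-point equation, and there is a transition at mean zero. With a small negative mean, length grows exponentially faster than the activations, so the growth cannot be removed by rescaling.

## 1 Introduction

The expressivity of a deep network can be measured in several ways, including the number of its linear regions [1] and the curvature it introduces [2]. Raghu et al. [3] proposed to measure it by the length of the image of a curve, and bounded this length from below for Gaussian networks. Price and Tanner [4] extended the bound to sparse networks with symmetric weights. Their simulations raised two questions. The observed growth factor behaved like $\sqrt\alpha$ in the density $\alpha$, although their bound is linear in $\alpha$. It also appeared to be the same for all centred distributions with a given variance.

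Later work gave precise answers for dense symmetric networks. Hanin and Nica [5] showed that for symmetric atomless weights the ReLU gates may be replaced by independent fair coins. Hanin, Jeong and Rolnick [6] computed the expected length for Gaussian weights and indicated an extension to other symmetric laws. At variance $2/k$, each Gaussian layer multiplies the expected length by $\exp(-5/(8k)+O(k^{-2}))$. They concluded that the exponential growth in [3, 4] reflects only the scale of the weights. Universality of the Jacobian norm at fixed depth is studied in [7].

Without symmetry the gates depend on the tangent vector, and the reduction to independent coins fails. Mean-field calculations suggest that new behaviour can then occur. Kadmon and Sompolinsky [8] found bounded chaos in recurrent threshold-linear networks with inhibitory mean coupling, and the functions $\Phi$ and $S$ below appear in their stability analysis. Singh and Sreejith [9] found a chaotic phase in ReLU networks with anti-correlated weights. Both calculations are made at infinite width. Here the width is finite and the depth is unrestricted.

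**Contributions:**

1. We identify the base of expected trajectory growth, with matching upper and lower bounds, for sparse weights that may be skewed, discrete and non-centred (Theorem 2).
2. We prove the universality suggested in [4], both with a rate (Corollary 1) and assuming only finite variance (Theorem 4).
3. We show that a small negative mean produces exponential growth that is invariant under rescaling (Corollary 2).
4. Under exactly the hypotheses of [4], we improve the dependence on density from $\alpha$ to $\sqrt\alpha$ (Theorem 3).

### 1.1 Notation

All layers, including the input $z^{(0)}=x$, have width $k$, and
$$z^{(d+1)}=\phi(W^{(d)}z^{(d)}+b^{(d)}),\qquad \phi(y)=\max(y,0).$$
All weights and biases are independent. A weight is drawn from $\mathcal P$ with probability $\alpha$ and is zero otherwise. Biases have law $\mathcal Q$. We write $n=\alpha k$ for the mean fan-in.

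A trajectory is an absolutely continuous curve $x:[0,1]\to\mathbb R^k$. Let $\dot x_\perp$ be the component of $\dot x$ orthogonal to $x$, and put
$$l(x)=\int\|\dot x\|\,dt,\qquad l_\perp(x)=\int\|\dot x_\perp\|\,dt,\qquad l_\angle(x)=\int_{x\ne0}\frac{\|\dot x_\perp\|}{\|x\|}\,dt .$$
Thus $l_\angle(x)$ is the length of $x/\|x\|$ on the unit sphere.

**Definition 1.** A network is **admissible with drift $a$** if:

- $\mathcal P$ has variance $\sigma^2>0$, mean $a\sigma/\sqrt n$, and fourth central moment at most $\kappa\sigma^4$;
- when $a=0$, $\mathcal Q$ is symmetric with $\mathbb Eb^4\le\kappa(\mathbb Eb^2)^2<\infty$, and when $a\neq0$, the biases are zero.

**Definition 2.** Put $L(u)=\|u\|_4^4/(\alpha\|u\|^4)$ and $L(0)=0$. A trajectory is **$\delta$-spread** if $L(x)+L(\dot x)+L(\dot x_\perp)\le\delta$ for almost every $t$.

For $u\ne0$ we have $1/n\le L(u)\le1/\alpha$. Vectors whose entries are $O(\|u\|/\sqrt k)$ have $L(u)=O(1/n)$.

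**Definition 3.** For a standard Gaussian $g$, let
$$\Phi(m)=\mathbb P(g+m>0),\qquad A(m)=\mathbb E\,\phi(g+m),\qquad S(m)=\mathbb E\,\phi(g+m)^2 .$$
For $a>-2\sqrt2$, the map $F(m)=aA(m)/\sqrt{S(m)}$ has a unique fixed point $m_a$, which has the sign of $a$ (Lemma 3). Set
$$\Phi_*=\Phi(m_a),\qquad S_*=S(m_a),\qquad \Lambda(a)=\sqrt{\max(\Phi_*,S_*)} .$$

Gaussian integration by parts gives $S=\Phi+mA$. Hence $\Phi_*>S_*$ when $a<0$, $\Phi_*<S_*$ when $a>0$, and both equal $1/2$ when $a=0$.

Unless stated otherwise, the positive constants $c,C,\delta,n_0$ and those in $O(\cdot)$ depend only on $a$ and $\kappa$. In particular they do not depend on $\alpha$, $k$ or $d$.

## 2 Expected Trajectory Growth Without Symmetry

The result that we improve is the following.

**Theorem 1 (Price and Tanner [4]).** *Let $\mathcal P$ and $\mathcal Q$ be symmetric. Suppose that $\mathbb E|u^\top w|\ge M\|u\|$ for every $u$ when $w$ has i.i.d. entries of law $\mathcal P$. Then*
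$$\mathbb E\,l(z^{(d)})\ge\Big(\frac{\alpha M\sqrt k}{2}\Big)^d\,l(x).$$

For centred weights, symmetric or not, the true base depends to leading order only on the variance and the fan-in.

**Corollary 1 (Trajectory growth with centred weights).** *For an admissible network with $a=0$ and $n\ge n_0$, every $\delta$-spread trajectory and every $d\geq1$,*
$$\mathbb E\,l(z^{(d)})=\Big(\sigma\sqrt{\alpha k/2}\Big)^d\,e^{O(1+d/\sqrt n)}\;l(x).$$

This base exceeds the one in [4] by a factor $\sqrt{\pi/\alpha}$ for sparse-Gaussian weights, and by $4/\sqrt{3\alpha}$ for sparse-uniform weights. With $\sigma=2/\sqrt k$ it equals $1$ at $\alpha=1/2$, the threshold observed in the simulations of [4].

A negative mean changes the behaviour qualitatively.

**Corollary 2 (Scale-free growth with negative drift).** *For every $a<0$ there is $\varrho=\varrho(a)>1$ with the following property. For an admissible network with drift $a$ and $n\ge n_0$, every $\delta$-spread trajectory avoiding the origin and every $d\geq1$,*
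$$\mathbb E\,l_\angle(z^{(d)})\ge c\,\big(\varrho\, e^{-C/\sqrt n}\big)^d\,l_\angle(x).$$
*Moreover, $l_\angle(z^{(d)})\ge c\varrho^{d/2}l_\angle(x)$ with probability at least $1-Cd/n$. For $a>-2\sqrt2$ one may take $\varrho=\sqrt{\Phi_*/S_*}$.*

The scale $\sigma$ does not appear here. For example, $a=-1$ gives $m_a\approx-0.446$ and $\varrho\approx1.19$.

Both corollaries come from the following theorem and its proof. Call a trajectory **non-degenerate** if $\mathbb E\,l(z^{(1)})>0$ in the case $a\ge0$, or if $\mathbb E\,l_\perp(z^{(1)})>0$ in the case $a<0$.

**Theorem 2 (Trajectory growth in general sparse networks).** *Consider an admissible network with drift $a>-2\sqrt2$ and $n\ge n_0$, and let*
$$B=\sigma\sqrt{\alpha k}\;\Lambda(a).$$
*The following hold for every $d\ge1$.*

*(i) Every trajectory satisfies*
$$\mathbb E\,l(z^{(d)})\le C\big(Be^{C/\sqrt n}\big)^d\int\big(1+L(x)+L(\dot x)\big)^{1/4}\|\dot x\|\,dt .$$

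*(ii) Every non-degenerate trajectory satisfies*
$$\mathbb E\,l(z^{(d)})\ge c_x\big(Be^{-C/\sqrt n}\big)^d ,$$
*where $c_x>0$ may depend on $x$ and on the law of a layer, but not on $d$. For every $\delta$-spread trajectory, the bound holds with $c_x=c\,l(x)$ if $a=0$, and with $c_x=c\,l_\perp(x)$ if $a<0$.*

*(iii) With zero biases, every input point $x$ with $L(x)\le\delta$ satisfies*
$$\mathbb E\|z^{(d)}\|=\big(\sigma\sqrt{\alpha kS_*}\big)^d\,e^{O(1+d/\sqrt n)}\,\|x\| .$$

Up to a factor $1+O(n^{-1/2})$, length and activations therefore have the same base when $a\ge0$. When $a<0$, length has the larger base.

**Remark.** Without symmetry, some non-degeneracy condition is necessary. Take $\alpha=1$, zero biases, and centred weights equal to $1$ with probability $2/3$ and to $-2$ otherwise. On the segment $x(t)=(1+t/4,\,1-t/4,\,0,\dots,0)$, each first-layer pre-activation is either constant or negative. The image is almost surely a single point.

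Two further results weaken the moment assumption. They are proved in Appendices B and C.

**Theorem 3 (Symmetric weights, any width).** *Under the hypotheses of Theorem 1,*
$$\mathbb E\,l(z^{(d)})\ge\Big(M\,\mathbb E\sqrt{\mathrm{Bin}(k,\alpha/2)}\Big)^d\,l(x)\ge\bigg(\frac{M\alpha k}{\sqrt{4+2\alpha(k-1)}}\bigg)^d\,l(x).$$

The last base is never smaller than that of Theorem 1. Their ratio is asymptotic to $\sqrt{2/\alpha}$ as $\alpha k\to\infty$.

**Theorem 4 (Universality under finite variance).** *Fix $\alpha$. Fix, up to scale, a centred $\mathcal P$ and a symmetric $\mathcal Q$ of finite variance, and let $\sigma^2>0$ be the variance of $\mathcal P$. For every $\varepsilon\in(0,1)$ there are $k_0$ and $\eta>0$ such that*
$$(1-\varepsilon)^d\,l(x)\le\frac{\mathbb E\,l(z^{(d)})}{(\sigma\sqrt{\alpha k/2})^d}\le(1+\varepsilon)^d\,l(x)$$
*for all $k\ge k_0$, all $d$, and all trajectories with $\|x(t)\|_\infty\le\eta\|x(t)\|$ for every $t$.*

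## 3 Proof of Theorem 2

The proof has three stages. We first follow a point and its tangent as a Markov chain, and compare one step with a Gaussian step. We then show that the chain is driven towards states where this comparison is accurate, so that one-step estimates can be iterated indefinitely. Finally we construct functions of the state that grow at the claimed rate. Stages 1 and 2 hold for every real $a$. Lemmas 1–3 are in Appendix A.

**Stage 1: one layer.**

If $h$ is absolutely continuous, then $\dot h=0$ almost everywhere on $\{h=0\}$. Hence $\phi(h)$ has derivative $\mathbf 1_{\{h>0\}}\dot h$ almost everywhere.

Divide layer $d$ by $(\sigma\sqrt n)^d$, and let $s_d=(z_d,v_d)$ be the rescaled position and velocity at a fixed $t$. By Tonelli's theorem,
$$\mathbb E\,l(z^{(d)})=(\sigma\sqrt n)^d\int\mathbb E\|v_d\|\,dt,\qquad s_0=(x(t),\dot x(t)).\tag{1}$$
The chain moves from $s=(z,v)$ to $s^+=(z^+,v^+)$, where
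$$z_i^+=\frac{\phi(Y_i)}{\sqrt k},\qquad v_i^+=\frac{X_i\mathbf 1_{\{Y_i>0\}}}{\sqrt k},\qquad Y_i=\frac{(Wz)_i}{\sigma\sqrt\alpha}+\tilde b_i,\qquad X_i=\frac{(Wv)_i}{\sigma\sqrt\alpha}.$$
Here $\tilde b_i$ is a rescaled bias, whose variance we call $\tau^2$. Given $s$, the pairs $(X_i,Y_i)$ are i.i.d. copies of a pair $(X,Y)$.

States with $v=0$ contribute nothing. For almost every $t$, $v\neq0$ implies $z\ne0$ at every layer. All our estimates are uniform in $\tau$, so in analysing one step we may assume $\|z\|=\|v\|=1$. Write $L=L(s)=L(z)+L(v)$.

We have $W_{ij}/(\sigma\sqrt\alpha)=w_{ij}+a/\sqrt k$, where $w_{ij}$ is centred, with variance $1+(1-\alpha)a^2/n$ and fourth moment at most $C/\alpha$. Put $\bar v=k^{-1/2}\sum_jv_j$, so that $|\bar v|\le\|v\|$. Expanding the moments of independent sums gives
$$\mathbb EX^2\le C,\qquad \mathbb EX^4\le C(1+L(v)),\qquad \mathbb EY^4\le C(1+L(z))(1+\tau^2)^2.\tag{2}$$

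Attach to any state the coordinates
$$m=\frac{a\bar z}{\|z\|}\in I:=[-|a|,|a|],\qquad \rho=\frac{\langle v,z\rangle}{\|z\|},\qquad u=v-\rho\frac z{\|z\|},\qquad p=\bar u .$$

Suppose first that $a\ne0$. The vector
$$\Theta=\big(\|z^+\|^2,\ \overline{z^+},\ \|v^+\|^2,\ \langle v^+,z^+\rangle,\ \overline{v^+}\big)$$
is the average of $k$ independent copies of $(Y^2,Y,X^2,XY,X)\mathbf 1_{\{Y>0\}}$. Let $\Theta^\circ$ be the corresponding expectation for the Gaussian pair
$$Y^\circ=g+m,\qquad X^\circ=\rho Y^\circ+ap+\|u\|\tilde g,$$
where $g,\tilde g$ are independent standard Gaussians. With $\Phi,A,S$ evaluated at $m$,
$$\Theta^\circ=\big(S,\ A,\ \rho^2S+2a\rho pA+(a^2p^2+\|u\|^2)\Phi,\ \rho S+apA,\ \rho A+ap\Phi\big).$$

Since $S\ge c$ on $I$, the quantities $\|z^+\|$, $m^+$, $\rho^+$, $p^+$ and $\|u^+\|^2$ are uniformly Lipschitz functions of $\Theta$ on a ball of fixed radius about $\Theta^\circ$. Mark their values at $\Theta^\circ$ by $\circ$, and put $D=\Phi-A^2/S$. This is positive by Cauchy–Schwarz. Substitution gives
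$$\begin{gathered}\|z^\circ\|=\sqrt S,\qquad m^\circ=F(m),\qquad \rho^\circ=\rho\sqrt S+\frac{apA}{\sqrt S},\\ p^\circ=aDp,\qquad \|u^\circ\|^2=\Phi\|u\|^2+a^2Dp^2 .\end{gathered}\tag{3}$$
As $|p|\le\|u\|$ and $\rho^2+\|u\|^2=1$, these formulas also show that $\|v^\circ\|^2=(\rho^\circ)^2+\|u^\circ\|^2\ge c$.

When $a=0$ we keep only one coordinate, and set $\Theta=\|v^+\|^2$ and $\Theta^\circ=1/2$.

In both cases, whenever $L\le1$,
$$|\mathbb E\Theta-\Theta^\circ|\le C\sqrt L,\qquad \mathbb E|\Theta-\mathbb E\Theta|^2\le C/k .$$
The second bound follows from (2). The first is Lemma 1 applied to the summands $(w_{ij}v_j,w_{ij}z_j)$; normalising their variance costs $O(1/n)=O(L)$. When $a=0$ we apply the lemma conditionally on $\tilde b$, and use that $\mathbb E[(X^\circ)^2\mathbf 1_{\{g+\tilde b>0\}}]=1/2$ by symmetry.

Put $\Delta=|\Theta-\Theta^\circ|$. For any fixed $\eta>0$, Chebyshev's inequality now provides $\delta_0>0$ such that
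$$\mathbb E\Delta\le C\sqrt L,\qquad \mathbb P(\Delta>\eta)\le C_\eta/k\qquad\text{when }L\le\delta_0.\tag{4}$$

We need one more chain when $a\ne0$. The biases then vanish, so the linear map $v\mapsto v^+$ sends $z$ to $z^+$. Therefore $u^+$ depends on $v$ only through $u$, and $(z_d,u_d)$ is itself a Markov chain. We call it the *projected chain*. Its step is the step above with $\rho=0$, followed by replacing $v^+$ with $u^+$.

**Stage 2: iteration to arbitrary depth.**

Start from any state with $\|z\|=\|v\|=1$, and let $\tilde Y_i=\phi(Y_i)/\sqrt{1+\tau^2}$. Lemma 2 gives $\mathbb E\tilde Y_i^2\ge c_1$. By (2) and Chebyshev's inequality, the event $\sum_i\tilde Y_i^2<c_1k/2$ has probability at most $C(1+L)/k$. On this event we use $L(z^+)\le1/\alpha$. Off it, $L(z^+)\le C\sum_i\tilde Y_i^4/(\alpha k^2)$. Using (2) again for both $z^+$ and $v^+$, we obtain
$$\mathbb E\,L(z^+)\le\frac{C(1+L)}n,\qquad \frac{\mathbb E\|v^+\|_4^4}{\alpha}=\frac{\mathbb EX^4}{n}\le\frac{C(1+L)}n .\tag{5}$$
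Now $\|v^+\|L(v^+)^{1/4}=\alpha^{-1/4}\|v^+\|_4$ and $\mathbb E\|v^+\|^2\le C$. Hölder's inequality therefore gives, for every state,
$$\mathbb E\big[\|v^+\|L(s^+)^{1/4}\big]\le C\Big(\frac{1+L}{n}\Big)^{1/4}.\tag{6}$$

For small $L$ we have a stronger bound, in both chains:
$$\mathbb E\,L(s^+)\le C/n\qquad\text{when }L\le\delta_0.\tag{7}$$
To see this, fix a small $\eta$. By (4), the event $\Delta>\eta$ contributes at most $(2/\alpha)(C/k)$. On its complement $\|v^+\|\ge c$, and (5) applies. In the projected chain, on that complement, $\|u^+\|\ge c$, $\|z^+\|\ge c$ and $|\rho^+|\le C$. So $\|u^+\|_4^4\le C(\|v^+\|_4^4+\|z^+\|_4^4)$, and the right side has expectation $O(1/k)$ by (2).

We now use a drift argument of Foster–Lyapunov type [10]. Let $\lambda>0$ be a constant. Let $N\ge0$ be a function of the state, positively homogeneous in $z$, and positively homogeneous of degree one in $v$. Write $N^+=N(s^+)$.

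*Upper criterion.* Suppose that $c\|v\|\le N\le C\|v\|$ everywhere, and that $\mathbb EN^+\le\lambda(1+C_0\sqrt L)N$ when $L\le\delta_0$. Then
$$\mathbb E\,N(s_d)\le C(1+L(s_0))^{1/4}\big(\lambda e^{C/\sqrt n}\big)^dN(s_0).\tag{8}$$

To prove this, put $V=\min(L^{1/2},L^{1/4})$ and $U=N(1+KV)$, with $K\ge C_0$. If $L\le\delta_0$, then (7) and Cauchy–Schwarz give
$$\mathbb EU^+\le\lambda N\big(1+C_0\sqrt L+CK/\sqrt n\big)\le\lambda\big(1+CK/\sqrt n\big)U .$$
If $L>\delta_0$, then $V\ge c(1+L)^{1/4}$, and (6) gives
$$\mathbb EU^+\le C_1(1+Kn^{-1/4})VN .$$
This is at most $\lambda U$ once $K\ge2C_1/\lambda$ and $n^{1/4}\ge2C_1/\lambda$. Iterating the bound on $\mathbb EU^+$ proves (8).

*Lower criterion.* In either chain, suppose that $\mathbb E\min(N^+,\lambda N)\ge\lambda(1-C_0\sqrt L)N$ when $L\le\delta_0$. Then, with $K=\max(2C_0,\delta_0^{-1/2})$,
$$\mathbb E\,N(s_d)\ge\big(\lambda e^{-C/\sqrt n}\big)^d\,\phi\big(1-K\sqrt{L(s_0)}\big)\,N(s_0).\tag{9}$$

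Here put $U=N\,\phi(1-K\sqrt L)\le N$. If $U>0$, then $L\le\delta_0$ and $C_0\sqrt L\le1/2$. Also
$$U^+\ge\min(N^+,\lambda N)-K\lambda N\sqrt{L(s^+)} .$$
By (7),
$$\mathbb EU^+\ge\lambda N\big(1-C_0\sqrt L-C/\sqrt n\big)\ge\lambda\big(1-2C/\sqrt n\big)U .$$
The final inequality between $\mathbb EU^+$ and $U$ is trivial when $U=0$. Iterating it proves (9).

By (4), the one-step hypothesis of the upper criterion follows from the pointwise bound $N^+\le\lambda N+C\Delta$. That of the lower criterion follows from $N^+\ge\lambda N-C\Delta$. In each case it suffices to check normalised states with $N>0$, provided $c\le N\le C$ on them.

It also suffices to check these bounds for $\Delta\le\eta$, with $\eta$ small and fixed. When $\Delta>\eta$, the lower bound is trivial for large $C$, and the upper bound follows from $\|v^+\|\le C(1+\Delta)$.

**Stage 3: the choice of $N$.**

If $a=0$, take $N=\|v\|$ and $\lambda=2^{-1/2}$. Then $|N^+-\lambda|\le\sqrt2\,\Delta$, so both criteria apply.

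Now let $a\ne0$ and $a>-2\sqrt2$. Write $F^j$ for the $j$th iterate of $F$. With $\vartheta<1$ from Lemma 3, define on $I$
$$H_\Phi(m)=\prod_{j\ge0}\sqrt{\frac{\Phi(F^jm)}{\Phi_*}},\qquad H_S(m)=\prod_{j\ge0}\sqrt{\frac{S(F^jm)}{S_*}},\qquad G(m)=\sum_{j\ge0}\vartheta^{-j}\big((F^j)'(m)\big)^2 .$$
By that lemma, $H_\Phi$ and $H_S$ are positive and $C^2$, and $G\ge1$ is $C^1$. Shifting the index gives
$$H_\Phi(Fm)\sqrt\Phi=\sqrt{\Phi_*}\,H_\Phi(m),\qquad H_S(Fm)\sqrt S=\sqrt{S_*}\,H_S(m),\qquad G(Fm)F'(m)^2\le\vartheta G(m).\tag{10}$$

For a large constant $K_1$, define one radial and two transverse quantities:
$$R=H_S(m)\rho+aH_S'(m)p,\qquad T_0=H_\Phi(m)\|u\|,\qquad T=\big(T_0^2+K_1H_S(m)^2G(m)p^2\big)^{1/2} .$$
The values of $R$, $T_0^2$ and $T^2$ at $s^+$ differ from their $\circ$ values by $O(\Delta)$ when $\Delta\le\eta$.

Differentiate the middle identity in (10), using $S'=2A$ and $F'=aD/\sqrt S$. This gives
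$$aD\,H_S'(Fm)+\frac{A}{\sqrt S}\,H_S(Fm)=\sqrt{S_*}\,H_S'(m).$$
Together with (3) and (10), it yields
$$R^\circ=\sqrt{S_*}\,R,\qquad \Phi_*T_0^2\le(T_0^\circ)^2\le\Phi_*T_0^2+Cp^2 .\tag{11}$$
Since $p^\circ=\sqrt S\,F'(m)p$, we also have
$$(T^\circ)^2\le\Phi_*T_0^2+\Big(\vartheta S_*+\frac C{K_1}\Big)K_1H_S(m)^2G(m)p^2 .$$
Fix $K_1$ so that the bracket is less than $S_*$. Then
$$T^\circ\le\lambda_TT,\qquad\text{where }\lambda_T\le\Lambda(a),\text{ and }\lambda_T<\sqrt{S_*}\text{ if }a>0.\tag{12}$$

*Upper bound.* Take $N=(R^2+T^2)^{1/2}$. It is comparable to $\|v\|$, because $|p|\le\|u\|$ and $|\rho|\le C(|R|+|p|)$. By (11) and (12), $(N^+)^2\le\Lambda^2N^2+C\Delta$ for $\Delta\le\eta$. Hence $N^+\le\Lambda N+C\Delta$. Now (8) and (1) prove (i).

*Lower bound for $a<0$.* Use the projected chain with $N=T_0$. By (11), $N^+\ge\sqrt{\Phi_*}\,N-C\Delta$. So (9) holds with $\lambda=\Lambda$.

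*Lower bound for $a>0$.* Take $N=|R|\,\mathbf 1_{\{T\le|R|\}}$. A normalised state with $N>0$ has $|R|\ge c$. By (11) and (12),
$$(R^\circ)^2-(T^\circ)^2\ge(S_*-\lambda_T^2)R^2\ge c .$$
For $\Delta\le\eta$ the next state therefore also satisfies $T\le|R|$, and $N^+\ge\sqrt{S_*}\,N-C\Delta$. Again (9) holds with $\lambda=\Lambda$.

In all three cases $\|v_d\|\ge cN(s_d)$. Choose $\delta$ with $K\sqrt{2\delta}\le1/2$. Then (9) and (1) prove the assertions of (ii) about spread trajectories.

*General trajectories.* We apply (9) from layer one. It suffices to show that, for a set of $t$ of positive measure, with positive probability $N(s_1)>0$ and $L(s_1)\le7/n$.

Suppose $a\ge0$. For a set of $t$ of positive measure, non-degeneracy gives a point in the support of $(X,Y)$ with $X\ne0$ and $Y>0$. With positive probability all $k$ pairs lie in any given neighbourhood of that point. Then $z_1$ and $v_1$ are as close as we wish to non-zero constant vectors. For such constant vectors $L(s_1)=2/n$ and $u_1=0$, so the claim follows by continuity.

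Suppose $a<0$. Non-degeneracy now gives two support points with $Y>0$ and different ratios $X/Y$. Place $\lfloor k/2\rfloor$ pairs at the first and the rest at the second. Then $z_1$ and $u_1$ are non-zero, and are constant on each of two blocks of size at least $k/3$. Hence $L(z_1)+L(u_1)\le6/n$. Every neighbourhood of this configuration has positive probability. This completes (ii).

*Activations.* With zero biases the set of states $v=z$ is invariant, and both criteria apply within it. For $a\neq0$ take $N=H_S(m)\|v\|$, which satisfies $N^\circ=\sqrt{S_*}\,N$ there. For $a=0$ take $N=\|v\|$. Then (8) and (9) give (iii). ∎

Corollary 1 is the case $a=0$ of (i) and (ii).

For Corollary 2, use the projected chain with $N=H(m)\|u\|/\|z\|$, where $H$ is chosen as follows.

- If $-2\sqrt2<a<0$, take $H=H_\Phi/H_S$. Then (3) and (10) give $N^\circ\ge\varrho N$ with $\varrho=\sqrt{\Phi_*/S_*}$.
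- For general $a<0$, take $H=\sqrt{\Phi/S}$. Then (3) gives $N^\circ\ge\varrho N$ with $\varrho=\min_IH\circ F$. This exceeds $1$, because $F(I)$ is a compact subset of $(-\infty,0)$, where $S<\Phi$.

In both cases $N^+\ge\varrho N-C\Delta$. Integrating (9) over $t$ proves the bound in expectation.

Next take $\delta$ small. From any state with $L\le\delta$, (4), (7) and Markov's inequality show that $N^+\ge\sqrt\varrho\,N$ and $L(s^+)\le\delta$ with probability at least $1-C/n$. For fixed $t$, all $d$ steps therefore succeed with probability at least $1-Cd/n$. By Markov's inequality again, with probability at least $1-2Cd/n$ the successful $t$ carry at least half of $l_\angle(x)$. This proves the remaining claim. ∎

## 4 Conclusion

We have replaced the lower bound of [4] by a two-sided estimate, valid at every depth, which requires neither symmetry nor centring of the weights. The base is universal for centred weights. A mean of order $-\sigma/\sqrt{\alpha k}$ is enough to separate the growth of length from the growth of the activations.

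We have not determined the exact base for $a\le-2\sqrt2$, or for networks with both non-zero drift and non-zero biases. The first restriction enters only through Lemma 3.

## References

[1] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.

[2] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[3] M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, J. Sohl-Dickstein. On the expressive power of deep neural networks. ICML, 2017.

[4] I. Price, J. Tanner. Trajectory growth lower bounds for random sparse deep ReLU networks. arXiv:1911.10651.

[5] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[6] B. Hanin, R. Jeong, D. Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492.

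[7] B. Dadoun et al. On the stability of the Jacobian matrix in deep neural networks. arXiv:2506.08764.

[8] J. Kadmon, H. Sompolinsky. Transition to chaos in random neuronal networks. arXiv:1508.06486.

[9] D. Singh, G. J. Sreejith. Initializing ReLU networks in an expressive subspace of weights. arXiv:2103.12499.

[10] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[11] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Chapter XVI. Wiley, 1971.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

## Appendix A: Supporting Lemmas

The first lemma is a weighted Berry–Esseen bound, proved by the classical Fourier method. We use Esseen's smoothing inequality [11] in the following form. Let $\nu,\nu^\circ$ be finite measures on $\mathbb R$ of equal mass, where $\nu^\circ$ has density at most $M_*$. For every $T>0$, their distribution functions differ by at most
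$$\frac1\pi\int_{-T}^T\frac{|\hat\nu(t)-\hat\nu^\circ(t)|}{|t|}\,dt+\frac{24M_*}{\pi T}.$$

**Lemma 1.** *Let $(\xi_j,\eta_j)$ be independent centred pairs with sum $(X,Y)$. Suppose $\mathbb EX^2\le1=\mathbb EY^2$ and $\sum_j\mathbb E(\xi_j^4+\eta_j^4)\le\ell$. Let $(X^\circ,Y^\circ)$ be centred Gaussian with the same covariance. For every polynomial $f$ of degree at most two,*
$$\sup_y\Big|\mathbb E\big[f(X,Y)\mathbf 1_{\{Y>y\}}\big]-\mathbb E\big[f(X^\circ,Y^\circ)\mathbf 1_{\{Y^\circ>y\}}\big]\Big|\le C\sqrt\ell,$$
*where $C$ depends only on a bound for the coefficients of $f$.*

*Proof.* Such polynomials are spanned by the squares $(e+Z)^2$ with $e\in\{0,\pm1\}$ and $Z\in\{X,Y,(X+Y)/2\}$. Renaming $Z$ as $X$ and doubling $\ell$, we may take $f=(e+X)^2$. We may also assume $\ell\le1/144$, since otherwise the bound is trivial.

Put $M_r(t)=\mathbb E[X^re^{itY}]$, and define $M_r^\circ$ in the same way. We claim that for $r=0,1,2$,
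$$|M_r(t)-M_r^\circ(t)|\le C\sqrt\ell\,|t|\,e^{-t^2/8}\qquad\text{when }|t|\le\ell^{-1/2}.\tag{13}$$
Let $f_j(s,t)=\mathbb Ee^{i(s\xi_j+t\eta_j)}$, and note that $\mathbb E\eta_j^2\le\sqrt\ell$.

First let $|t|\le\ell^{-1/6}$. Then $|f_j(0,t)-1|\le1/2$, so $\psi=\sum_j\log f_j$ is defined near $(0,t)$. Its third derivatives at $(0,t)$ are bounded by $C\sum_j\mathbb E(|\xi_j|+|\eta_j|)^3$, which is $O(\sqrt\ell)$ by Cauchy–Schwarz. At $s=0$, Taylor's theorem gives
$$\psi=-\tfrac{t^2}2+O(\sqrt\ell|t|^3),\qquad \psi_s=-t\,\mathbb EXY+O(\sqrt\ell\,t^2),\qquad \psi_{ss}=-\mathbb EX^2+O(\sqrt\ell|t|).$$
Since $M_0=e^\psi$, $M_1=-i\psi_se^\psi$ and $M_2=-(\psi_{ss}+\psi_s^2)e^\psi$, (13) follows in this range.

Now let $\ell^{-1/6}\le|t|\le\ell^{-1/2}$. Symmetrisation gives
$$|f_j(0,t)|^2\le1-t^2\,\mathbb E\eta_j^2+\tfrac13t^4\,\mathbb E\eta_j^4 .$$
So the product of the $|f_j(0,t)|$, with at most two factors omitted, is at most $e^{-t^2/4}$. Also $\sum_j|\mathbb E\,\xi_je^{it\eta_j}|\le|t|\sum_j\mathbb E|\xi_j\eta_j|\le|t|$. Expanding $X^r$ therefore gives $|M_r|\le C(1+t^2)e^{-t^2/4}$. The same bound holds for $M_r^\circ$. As $\sqrt\ell|t|^3\ge1$, (13) follows here too.

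Finally, apply the smoothing inequality with $T=\ell^{-1/2}$ to $\nu(dy)=\mathbb E[(e+X)^2;\,Y\in dy]$ and its Gaussian analogue. They have equal mass, and the latter has bounded density. ∎

**Lemma 2.** *In Stage 1, for $n\ge n_0$, every unit vector $z$ satisfies $\mathbb E\,\phi(Y)^2\ge c(1+\tau^2)$.*

*Proof.* First suppose there is no bias. Then
$$Y=\alpha^{-1/2}\sum_{j\in J}(\zeta_j+a/\sqrt n)z_j,$$
where $J$ contains each index independently with probability $\alpha$, and the $\zeta_j$ are independent standardised samples of $\mathcal P$.

For a fixed index set $E$, the sum $Z=\sum_{j\in E}\zeta_jz_j$ is centred, with $\mathbb EZ^2=\|z_E\|^2$ and $\mathbb EZ^4\le(\kappa+3)\|z_E\|^4$. By Hölder's inequality, $\mathbb E\phi(Z)=\frac12\mathbb E|Z|\ge c\|z_E\|$. The Paley–Zygmund inequality then gives
$$\mathbb P(Z\ge c_0\|z_E\|)\ge c_0$$
for some $c_0\in(0,1)$ depending only on $\kappa$.

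Put $q=\lfloor c_0^2n/(4a^2)\rfloor$, or $q=k$ if $a=0$, so that $q\ge cn$. Condition on $J$, and split it into $\lceil|J|/q\rceil$ blocks of size at most $q$. On each block $E$, Cauchy–Schwarz bounds the drift term in absolute value by $c_0\|z_E\|/2$. The blocks are independent, and $\sum_E\|z_E\|\ge\|z_J\|$. So $\sqrt\alpha\,Y\ge c_0\|z_J\|/2$ with conditional probability at least $c_0^{1+|J|/q}$. By Jensen's inequality,
$$\mathbb E\,\phi(Y)^2\ge\frac{c_0^2}4\sum_jz_j^2\,\mathbb E\big[c_0^{1+|J|/q}\,\big|\,j\in J\big]\ge\frac{c_0^2}4\,c_0^{1+(n+1)/q}\ge c .$$

If there is a bias, then $a=0$, and $Y=Y_0+\tilde b$ is a sum of independent centred terms. Jensen's inequality in each term gives
$$\mathbb E\phi(Y)^2\ge\max\big(\mathbb E\phi(Y_0)^2,\ \mathbb E\phi(\tilde b)^2\big)\ge\max(c,\tau^2/2).\qquad∎$$

**Lemma 3.** *Let $a>-2\sqrt2$. Then $F$ has a unique fixed point, which has the sign of $a$. There is $\vartheta\in(0,1)$ such that $|(F^j)'|+|(F^j)''|\le C\vartheta^j$ on $I$ for all $j\ge0$.*

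*Proof.* The case $a=0$ is trivial. Otherwise, since $0<A<\sqrt S$, the map $F$ sends $\mathbb R$ into $I$ and has the sign of $a$. We use the identities
$$A'=\Phi,\qquad S'=2A,\qquad A=\Phi'+m\Phi,\qquad S=\Phi+mA .$$
They give $F'=aD/\sqrt S$, which never vanishes.

A convolution of log-concave functions is log-concave [12], so $A$ and $S$ are log-concave. This means that $A\Phi'\le\Phi^2$ and $S\Phi\le2A^2$. The second inequality gives $D\le\Phi/2$. The first, together with
$$(\Phi^2/S)'=2m\Phi\,(A\Phi'-\Phi^2)/S^2,$$
shows that $\Phi^2/S$ is largest at $m=0$, where it equals $1/2$. Hence $|F'|\le|a|/(2\sqrt2)$, and $F$ is a contraction when $|a|<2\sqrt2$.

For any $a>0$, $F$ maps $I$ into the invariant interval $[F(-a),a]\subset(0,\infty)$. On that interval,
$$0<\frac{d\log F}{d\log m}=\frac{mD}{A}<\frac{m\Phi}{A}<1 .$$
By compactness, $F$ is a contraction there in the coordinate $\log m$.

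In both cases the fixed point is unique and $|(F^j)'|\le C\vartheta^j$ on $I$. The bound on second derivatives follows from
$$(F^j)''=(F^j)'\sum_{i<j}\Big(\frac{F''}{F'}\circ F^i\Big)\,(F^i)' .\qquad∎$$

## Appendix B: Square-root dependence on $\alpha$ for symmetric weights

*Proof of Theorem 3.* Let $v=\dot z^{(d)}(t)$ and $v^+=\dot z^{(d+1)}(t)$. Let $Y_i$ and $X_i$ be the $i$th pre-activation and its derivative, without rescaling. By Fubini's theorem, for almost every $t$ it holds almost surely that $Y_i=0$ implies $X_i=0$.

Condition on the earlier layers, and on the sets $J_i$ of $\mathcal P$-distributed entries in each row. Negating a row together with its bias preserves the conditional law and $|X_i|$. It also reverses the gate whenever $X_i\ne0$. This is the symmetry used in [4, 5]. It shows that $(|v_i^+|)_i$ has the law of $(\epsilon_i|X_i|)_i$, where the $\epsilon_i\in\{0,1\}$ are independent fair coins.

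We sum over the rows before averaging over the sets $J_i$. Let $n_j=\sum_i\epsilon_i\mathbf 1_{\{j\in J_i\}}$, which has law $\mathrm{Bin}(k,\alpha/2)$. For $\|v\|=1$, convexity of the norm and then concavity of the square root give
$$\mathbb E\|v^+\|\ge M\,\mathbb E\sqrt{\sum_i\epsilon_i\|v_{J_i}\|^2}=M\,\mathbb E\sqrt{\sum_jv_j^2n_j}\ge M\sum_jv_j^2\,\mathbb E\sqrt{n_j}=M\,\mathbb E\sqrt{n_1}.$$
By Hölder's inequality,
$$\mathbb E\sqrt{n_1}\ge\frac{(\mathbb En_1)^{3/2}}{(\mathbb En_1^2)^{1/2}}=\frac{\alpha k}{\sqrt{4+2\alpha(k-1)}} .$$
Iterating over the layers and integrating over $t$ completes the proof. ∎

## Appendix C: Universality under finite variance

*Proof of Theorem 4.* Use the chain of Stage 1, with $\|z\|=\|v\|=1$. The $w_{ij}$ now have a fixed centred law of variance one. Call $z$ *flat* if $\|z\|_\infty\le\eta\|z\|$.

Each $w_{ij}$ is a bounded centred variable plus a centred variable of arbitrarily small variance. Hence $X^2$ and $Y^2/(1+\tau^2)$ are uniformly integrable over all $k,z,v,\tau$. As $Y$ is centred, this also gives
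$$\mathbb E\phi(Y)^2\ge(\mathbb E|Y|/2)^2\ge c(1+\tau^2).$$
By truncation, the law of large numbers holds uniformly for these families, and $\max_iY_i^2/(k(1+\tau^2))\to0$ in probability. So for fixed $\eta$, the vector $z^+$ is flat with probability tending to one. Since $\mathbb E\|v^+\|^2\le1$, we obtain, uniformly over all states as $k\to\infty$,
$$\mathbb E\|v^+\|=\big(\mathbb E[X^2\mathbf 1_{\{Y>0\}}]\big)^{1/2}+o(1),\qquad \mathbb E\big[\|v^+\|\mathbf 1_{\{z^+\text{ not flat}\}}\big]=o(1).\tag{14}$$

We claim that $\mathbb E[X^2\mathbf 1_{\{Y>0\}}]\to1/2$ as $\eta\to0$, uniformly over flat $z$ and all $k,v,\tau$. Let $J=\{j:v_j^2>\eta\}$. Then $|J|\le1/\eta$ and $\|z_J\|^2\le\eta$. Write $X=X_J+\hat X$ and $Y=Y_J+\hat Y+\tilde b$, where $X_J$ and $Y_J$ collect the terms indexed by $J$.

Take any sequence with $\eta\to0$. Then $Y_J\to0$ in $L^2$. By Lindeberg's theorem, along a subsequence $(\hat X,\hat Y)$ converges in law to a centred Gaussian pair whose second coordinate has variance one. The gates $\mathbf 1_{\{Y>0\}}$ and $\mathbf 1_{\{\hat Y+\tilde b>0\}}$ therefore agree with probability tending to one. Uniform integrability, and the independence of the centred variable $X_J$ from $(\hat X,\hat Y,\tilde b)$, give
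$$\mathbb E[X^2\mathbf 1_{\{Y>0\}}]=\mathbb E[X_J^2]\,\mathbb P(\hat Y+\tilde b>0)+\mathbb E[\hat X^2\mathbf 1_{\{\hat Y+\tilde b>0\}}]+o(1).$$
The monotone functions $\mathbb P(\hat Y>y)$ and $\mathbb E[\hat X^2\mathbf 1_{\{\hat Y>y\}}]$ converge uniformly in $y$ to their continuous Gaussian limits. Averaging over the symmetric bias gives $\frac12\mathbb EX_J^2+\frac12\mathbb E\hat X^2+o(1)$, which proves the claim.

Now set
$$U_1=\|v\|\mathbf 1_{\{z\text{ flat}\}},\qquad U_2=\|v\|\big(1+\mathbf 1_{\{z\text{ not flat}\}}\big).$$
Choose $\eta$ small and then $k$ large. By (14) and the claim, every state satisfies
$$\mathbb EU_1^+\ge\frac{1-\varepsilon}{\sqrt2}\,U_1,\qquad \mathbb EU_2^+\le\frac{1+\varepsilon}{\sqrt2}\,U_2 .$$
For states that are not flat, the first bound is trivial and the second follows from $\mathbb EU_2^+\le1+o(1)$ and $U_2=2$. Finally $U_1\le\|v\|\le U_2$, with equality at the input. Iterating and applying (1) completes the proof. ∎
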